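# Sharp Affine Distortion and Indistinguishable Image Classes for the Mean-Normalized Radon Cumulative Distribution Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-normalized Radon cumulative distribution transform (aNR-CDT) is a feature extractor for planar images that is stable in the Wasserstein-2 distance. It is known to separate two affine classes linearly if the templates have different features and the affine maps are well conditioned. This paper asks how far these two assumptions can be relaxed. Regarding the second, we find the exact worst-case displacement of the feature at every condition number. This gives the best constant in the separation guarantee, namely $3\pi/(4\sqrt2)$ in place of $1/2$. Regarding the first, we consider smooth positive densities on the closed unit disc. Each density in an open dense set has, arbitrarily close by, a continuum of affinely inequivalent twins with the same aNR-CDT under every affine transformation. Centrally symmetric densities have none. The reason is that the interquantile widths of the projections, unlike the projections themselves, locally obey no consistency conditions: the map from such a density to its widths is open. We prove this by a Nash-type iteration, which also yields a smooth non-elliptical density with the interquantile widths of the uniform disc in all directions and at all levels.

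**Key words.** Radon-CDT, affine invariance, linear separability, consistency conditions, constant width, Nash iteration

## 1. Introduction

When only a few samples per class are available, image classification relies on feature extractors with provable invariance and separation properties. The Radon cumulative distribution transform (R-CDT) [10] represents an image by the quantile functions of its one-dimensional projections. To cope with general affine maps, Beckmann, Beinert and Bresch standardize each projection and then aggregate over the directions. The maximum gives the affine invariant mNR-CDT [1]; see [3] for further aggregations. The mean gives the aNR-CDT $\mathcal N_{\rm a}$ [2], which is stable in the Wasserstein-2 distance but not affine invariant.

The separation guarantee for the latter [2, Theorem 4.11] has two assumptions. The templates must satisfy $d:=\|\mathcal N_{\rm a}[\mu_0]-\mathcal N_{\rm a}[\nu_0]\|_\rho>0$, and the affine maps must have condition number $\kappa\le1+cd$ for some $c<1/2$. The proof bounds the displacement of the feature by $\kappa-1$.

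In this work, we determine limits for both assumptions. We compute the largest possible displacement $\Phi(\kappa)$ exactly and show that $\Phi(\kappa)\le\frac{2\sqrt2}{3\pi}\log\kappa$. Separation therefore holds whenever $\log\kappa<\frac{3\pi}{4\sqrt2}\,d$. The constant $\frac{3\pi}{4\sqrt2}\approx1.666$ cannot be increased, even for smooth, affinely inequivalent templates.

Our main result concerns the first assumption. One may hope to replace it by affine inequivalence, at least if the classifier can evaluate the aNR-CDT on all affine images of its input. These data amount to the standardized interquantile widths of all projections. They form a function of two variables, like the image itself, and they do identify every compactly supported, centrally symmetric template up to affine maps. We show that they fail on an open dense set of smooth positive densities on the disc (Theorem 5.2).

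The obstacle to constructing such examples is that projections cannot be altered freely. They satisfy the infinitely many Helgason–Ludwig consistency conditions [7], which are nonlinear in the quantile functions. We prove that locally no trace of these conditions survives in the widths (Theorem 4.4). Every sufficiently small smooth perturbation that respects the evident symmetries and boundary values is realized by a density. It follows that there are non-elliptical densities of constant width at all levels (Theorem 5.3). Moreover, the affine classes in aNR-CDT space realize any finite configuration of smooth harmonic discs in $\mathbb R^N$, up to similarity (Theorem 5.4).

The closest earlier example is due to Sonis, Bresch and Kutyniok [19, §2.3]. They give two inequivalent twelve-point measures that are identified by the mNR-CDT and by every aggregation depending only on the set of values over the directions. They restore injectivity by retaining the whole whitened R-CDT. The angular mean is not an aggregation of their type. Nagy [15] constructed distinct measures with equal halfspace depth. The contrast between symmetric and non-symmetric objects is familiar from the widths, sections and projections of convex bodies [6, 18], where the data are functions of the direction alone. Our proof adapts the idea of correcting an error through the square of a fast oscillation, which goes back to Nash [16], see also [5], and combines it with smoothing as in [17, 14]. To our knowledge, the flexibility of interquantile widths has not been observed before.

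The paper proceeds as follows. Section 2 collects notation. Section 3 describes affine classes in aNR-CDT space and computes $\Phi$. Section 4 is devoted to prescribing the widths of smooth images. In Section 5 we construct the examples, and Section 6 discusses what remains open.

## 2. Preliminaries

Let $\mathcal P_2^*$ be the set of probability measures on $\mathbb R^2$ with finite second moments that are not supported on a line. We identify densities with measures and write $\theta=\theta(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\theta^\perp=\theta(\vartheta+\pi/2)$. All atomless reference measures lead to isometric features, so we choose the semicircle law
$$d\rho(t)=\tfrac2\pi\sqrt{1-t^2}\,dt,\qquad t\in[-1,1].$$
The norm of $L^2_\rho$ is $\|\cdot\|_\rho$.

The R-CDT $\widehat{\mathcal R}_\theta[\mu]$ is the nondecreasing map that pushes $\rho$ to the law of $\langle x,\theta\rangle$ under $\mu$. Let $\sigma_\mu(\theta)$ be the standard deviation of this law. Following [1, 2], set
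$$\mathcal N_\theta[\mu]=\frac{\widehat{\mathcal R}_\theta[\mu]-\int\langle x,\theta\rangle\,d\mu}{\sigma_\mu(\theta)},\qquad \mathcal N_{\rm a}[\mu]=\frac1{2\pi}\int_0^{2\pi}\mathcal N_{\theta(\vartheta)}[\mu]\,d\vartheta .$$
Each $\mathcal N_\theta[\mu]$ is a unit vector of $L^2_\rho$. The map $\mathcal N_{\rm a}$ is $W_2$-continuous on $\mathcal P_2^*$ [2, Proposition 4.14]. Since the monotone coupling is optimal,
$$\|\mathcal N_\theta[\mu]-\mathcal N_{\theta'}[\mu]\|_\rho^2\le2-2\operatorname{corr}_\mu\bigl(\langle x,\theta\rangle,\langle x,\theta'\rangle\bigr).\tag{2.1}$$

Translations do not affect these features. For $A\in\mathrm{GL}(2)$, we write $\mu_A=A_\#\mu$ and denote the ratio of the singular values by $\kappa(A)$. By [1, Proposition 5],
$$\mathcal N_\theta[\mu_A]=\mathcal N_{A^\top\theta/\|A^\top\theta\|}[\mu].\tag{2.2}$$
We let $\mathbb F_\kappa(\mu)$ be the class of all translates of the measures $\mu_A$ with $\kappa(A)\le\kappa$. A measure is *elliptical* if one of its invertible affine images is rotation invariant.

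Finally, we define the *width function* and its standardized version by
$$\mathcal W[\mu](t,\theta)=\tfrac12\bigl(\widehat{\mathcal R}_\theta[\mu](t)+\widehat{\mathcal R}_{-\theta}[\mu](t)\bigr),\qquad \mathcal S_\vartheta[\mu]=\frac{\mathcal W[\mu](\cdot,\theta)}{\sigma_\mu(\theta)}=\tfrac12\bigl(\mathcal N_\theta[\mu]+\mathcal N_{-\theta}[\mu]\bigr).$$
We have $\widehat{\mathcal R}_{-\theta}[\mu](t)=-\widehat{\mathcal R}_\theta[\mu](-t)$ almost everywhere. Thus, for $t>0$, the number $2\mathcal W[\mu](t,\theta)$ is the length of a central interquantile interval of the projection.

## 3. Affine Classes in aNR-CDT Space

Let $\theta(\varphi)$ be a leading right singular vector of $A$, and put $z_A=\frac{\kappa(A)-1}{\kappa(A)+1}e^{2i\varphi}$. These points fill the open unit disc. The next formula rests on the classical link between projected ellipses and the Poisson kernel, cf. [9].

**Proposition 3.1.** *For $\mu\in\mathcal P_2^*$ and $A\in\mathrm{GL}(2)$,*
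$$\mathcal N_{\rm a}[\mu_A]=\frac1\pi\int_0^\pi\frac{1-|z_A|^2}{|e^{2i\vartheta}-z_A|^2}\,\mathcal S_\vartheta[\mu]\,d\vartheta .$$

*Proof.* The map $\theta\mapsto A^\top\theta/\|A^\top\theta\|$ pushes the uniform measure on the circle to the measure with relative density
$$\frac1{|\det A|\,\|A^{-\top}\theta\|^2}=\frac1{\cosh\tau-\sinh\tau\cos2(\vartheta-\varphi)},\qquad\tau=\log\kappa(A).\tag{3.1}$$
Since $|z_A|=\tanh(\tau/2)$, this is the stated kernel. It is $\pi$-periodic, so (2.2) yields the assertion. ∎

An affine class is thus mapped to a harmonic disc. Its boundary curve $\vartheta\mapsto\mathcal S_\vartheta[\mu]$ is continuous by (2.1). We call $\mu,\nu\in\mathcal P_2^*$ *twins* if they are not affinely equivalent and
$$\mathcal N_{\rm a}[\mu_A]=\mathcal N_{\rm a}[\nu_A]\qquad\forall A\in\mathrm{GL}(2).$$
By Proposition 3.1, this identity is equivalent to $\mathcal S[\mu]=\mathcal S[\nu]$. Likewise, $\mathcal N_{\rm a}$ is constant on the affine class of $\mu$ if and only if $\mathcal S_\vartheta[\mu]$ is independent of $\vartheta$. Symmetry makes both situations rigid.

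**Proposition 3.2.** *Let $\mu\in\mathcal P_2^*$.*

1. *If $\mu$ is compactly supported and centrally symmetric, then it has no twin.*
2. *If $\mathcal N_{\rm a}$ is constant on the affine class of $\mu$ and one projection of $\mu$ is symmetric, then $\mu$ is elliptical.*

*Proof.* Since $\mathcal S_\vartheta$ is the mean of two unit vectors, it has norm one exactly when $\mathcal N_\theta=\mathcal N_{-\theta}$. In case 2, all $\mathcal S_\vartheta[\mu]$ therefore have norm one, and $\mathcal N_\theta[\mu]$ is independent of $\theta$. After $\mu$ is transformed to mean zero and identity covariance, all its projections agree. It is then rotation invariant by the Cramér–Wold theorem.

In case 1, suppose that $\mathcal S[\nu]=\mathcal S[\mu]$. The same observation gives $\mathcal N_\theta[\nu]=\mathcal N_\theta[\mu]$ for all $\theta$, so $\nu$ has compact support. Centre both measures and put $q_k^\mu(\xi)=\int\langle x,\xi\rangle^k\,d\mu$. Then
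$$q_{2k}^\nu\,(q_2^\mu)^k=q_{2k}^\mu\,(q_2^\nu)^k\qquad\forall k .$$
If $q_2^\mu$ and $q_2^\nu$ are proportional, then $\nu$ is a dilate of $\mu$. Otherwise these positive definite forms are coprime, so $q_{2k}^\mu$ is a constant multiple of $(q_2^\mu)^k$. The odd moments vanish, and hence $\mathcal N_\theta[\mu]$ is independent of $\theta$. After transformation to identity covariance, $\mu$ and $\nu$ have the same projections and coincide. ∎

**Linear separability in aNR-CDT space.** For $\kappa\ge1$, define
$$\Phi(\kappa)=\frac2\pi\int_0^1\frac{s\sqrt{2-2x}}{1+s^2x^2}\,dx,\qquad s=\frac{\kappa^{1/2}-\kappa^{-1/2}}2,\qquad c_*=\frac{2\sqrt2}{3\pi}.$$
Note that $\Phi(\kappa)\sim c_*\log\kappa$ as $\kappa\to1$.

**Theorem 3.3.** *For every $A\in\mathrm{GL}(2)$,*
$$\sup_{\mu\in\mathcal P_2^*}\|\mathcal N_{\rm a}[\mu_A]-\mathcal N_{\rm a}[\mu]\|_\rho=\Phi(\kappa(A))\le c_*\log\kappa(A).$$

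*Proof.* Put $\kappa=\kappa(A)$. Let $D$ be symmetric positive definite with $\kappa(D)=\sqrt\kappa$ and leading eigenvector $\theta(\pi/4)$. Orthogonal maps and dilations preserve $\mathcal N_{\rm a}$. By the singular value decomposition, we thus have to find the supremum over $\nu\in\mathcal P_2^*$ of the norm of $\Delta=\mathcal N_{\rm a}[\nu_D]-\mathcal N_{\rm a}[\nu_{D^{-1}}]$. By (3.1),
$$\Delta=\frac1\pi\int_0^{\pi/2}\bigl(\mathcal S_\vartheta[\nu]-\mathcal S_{-\vartheta}[\nu]\bigr)\frac{2s\sin2\vartheta}{1+s^2\cos^22\vartheta}\,d\vartheta .\tag{3.2}$$

Let $\sigma_1^2,\sigma_2^2$ be the variances of the coordinates under $\nu$, and put $e^y=\tan\vartheta$ and $e^{y_0}=\sigma_1/\sigma_2$. The correlation of $x_1\cos\vartheta+x_2\sin\vartheta$ and $x_1\cos\vartheta-x_2\sin\vartheta$ has modulus at least
$$\frac{|\sigma_1^2\cos^2\vartheta-\sigma_2^2\sin^2\vartheta|}{\sigma_1^2\cos^2\vartheta+\sigma_2^2\sin^2\vartheta}=|\tanh(y-y_0)| .$$
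We pair the directions $\pm\theta(\vartheta)$ with $\pm\theta(-\vartheta)$ so that the correlations are nonnegative. Then (2.1) and $\tanh y=-\cos2\vartheta$ give
$$\|\Delta\|_\rho\le\frac1\pi\int_{\mathbb R}\sqrt{2-2|\tanh(y-y_0)|}\;\frac{s\,\operatorname{sech}^2y}{1+s^2\tanh^2y}\,dy .$$
The two factors are decreasing functions of $|y-y_0|$ and $|y|$, respectively. By the rearrangement inequality [12, Theorem 3.4], the right-hand side is largest for $y_0=0$, where it equals $\Phi(\kappa)$.

For the lower bound, let $\nu$ have mass $(1-p)/2$ at each of $\pm(1-p)^{-1/2}\theta(\pi/4)$ and mass $p/2$ at each of $\pm p^{-1/2}\theta(-\pi/4)$. This measure is centrally symmetric with identity covariance. Choose $t_p$ with $\rho([-t_p,t_p])=1-p$, and define the orthonormal functions
$$e_1=(1-p)^{-1/2}\operatorname{sgn}(t)\,1_{|t|<t_p},\qquad e_2=p^{-1/2}\operatorname{sgn}(t)\,1_{|t|>t_p}.$$
If $\sin(\vartheta-\pi/4)\ne0$ and $p$ is small, then
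$$\mathcal S_\vartheta[\nu]=|\cos(\vartheta-\pi/4)|\,e_1+|\sin(\vartheta-\pi/4)|\,e_2 .$$
For fixed $\vartheta\in(0,\pi/2)\setminus\{\pi/4\}$ and small $p$, it follows that
$$\mathcal S_\vartheta[\nu]-\mathcal S_{-\vartheta}[\nu]=\sqrt{1-|\cos2\vartheta|}\;(e_1-e_2).$$
By (3.2) and dominated convergence, the inner product of $\Delta$ with $(e_1-e_2)/\sqrt2$ tends to $\Phi(\kappa)$ as $p\to0$.

Finally, the supremum formula and the triangle inequality give $\Phi(\kappa)\le n\Phi(\kappa^{1/n})$. The right-hand side tends to $c_*\log\kappa$ as $n\to\infty$. ∎

For instance, at $\kappa=2$ the bound $1$ from [2] is replaced by $\Phi(2)<0.21$.

**Corollary 3.4.** *Let $\mu_0,\nu_0\in\mathcal P_2^*$ and $d=\|\mathcal N_{\rm a}[\mu_0]-\mathcal N_{\rm a}[\nu_0]\|_\rho$. If $\log\kappa<\frac{3\pi}{4\sqrt2}\,d$, then $\mathbb F_\kappa(\mu_0)$ and $\mathbb F_\kappa(\nu_0)$ are linearly separable in aNR-CDT space.*

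*Proof.* The features lie in balls of radius $c_*\log\kappa<d/2$ around those of the templates. ∎

## 4. Interquantile Widths of Smooth Images

From now on, an *image* is a probability density that is smooth and strictly positive on the closed unit disc $\mathbb D$. The set $\mathcal I$ of images carries the $C^\infty$ topology. Orthogonality of functions on $\mathbb D$ refers to Lebesgue measure, and $\Pi_n$ denotes the polynomials of degree at most $n$.

### 4.1. The R-CDT on the torus

For $\psi\in C^\infty(\mathbb D)$, put
$$r_\psi(\alpha,\vartheta)=\int_{-1}^1\psi(\cos\alpha\,\theta+y\sin\alpha\,\theta^\perp)\,dy,\qquad M_\psi(\alpha,\vartheta)=\int_0^\alpha r_\psi(\alpha',\vartheta)\sin^2\alpha'\,d\alpha'.$$
For $0\le\alpha\le\pi$, the number $M_\psi(\alpha,\vartheta)$ is the integral of $\psi$ over the cap $\langle x,\theta\rangle>\cos\alpha$. We write $\|\cdot\|_k$ for the $C^k$ norm on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$.

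A smooth function on $\mathbb T^2$ is *admissible* if it is even in the first variable and invariant under the shift by $(\pi,\pi)$. Every $r_\psi$ is admissible. Expanding $r\sin\alpha$ in a Fourier series shows that every admissible $r$ has the uniformly convergent expansion
$$r=\sum_{n\ge0,\ m\in\mathbb Z}c_{n,m}\,U_n(\cos\alpha)\,e^{im\vartheta},\qquad c_{n,m}=\frac1{2\pi^2}\int_{\mathbb T^2}r\,\sin\alpha\,\sin((n+1)\alpha)\,e^{-im\vartheta}.\tag{4.1}$$
Here $U_n(\cos\alpha)=\sin((n+1)\alpha)/\sin\alpha$ is bounded by $n+1$, and $c_{n,m}=0$ if $n-m$ is odd.

We use the following classical facts [4, 13]. The Zernike polynomials $Z_{n,m}$, with $|m|\le n$ and $n-m$ even, have degree $n$ and form an orthogonal basis of the polynomials on $\mathbb D$. They satisfy $|Z_{n,m}|\le1$ and
$$r_{Z_{n,m}}=\tfrac2{n+1}\,U_n(\cos\alpha)\,e^{im\vartheta}.\tag{4.2}$$
The consistency conditions thus say that $c_{n,m}=0$ for $|m|>n$. Markov's inequality on the disc [8] states that $\|\nabla\psi\|_\infty\le n^2\|\psi\|_\infty$ on $\Pi_n$. Together with (4.1) and (4.2), it gives
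$$\|\psi\|_{C^k}\le C_k\,n^{2k+3}\|r_\psi\|_0\qquad\forall\psi\in\Pi_n,\ n\ge1 .\tag{4.3}$$

Fix a convex set $\mathcal U\subset\mathcal I$ that is bounded in $C^1$ and whose elements have a common positive lower bound. For $\Lambda\ge1$, we write $h=O_\Lambda(H)$ if
$$\|h\|_k\le C_kH\Lambda^k\qquad\forall k\ge0 .$$
We say that $f$ has *scale* $\Lambda$ if $f\in\mathcal U$ and $\nabla r_f=O_\Lambda(1)$. The symbol $\omega(\Lambda)$ stands for a positive function that is $O(\Lambda^{-N})$ for every $N$; it may change from line to line. All constants and all functions $\omega$ in a conclusion depend only on $\mathcal U$ and on the constants in the hypotheses.

By the Leibniz and chain rules, the class $O_\Lambda(1)$ is closed under products, and under roots and reciprocals of functions with a positive lower bound. It is also preserved by changes of variables whose Jacobian matrix is $O_\Lambda(1)$. If the Jacobian determinant is bounded below, the inverse change of variables is of the same kind.

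Let $M_*(\beta)=\frac2\pi\int_0^\beta\sin^2\beta'\,d\beta'$. For $f\in\mathcal I$, define $B=M_*^{-1}\circ M_f$ on $\mathbb R^2$, and let $T(\cdot,\vartheta)$ be the inverse of $B(\cdot,\vartheta)$. Both are odd in the first variable and increase by $\pi$ under the shift by $(\pi,\pi)$. By construction,
$$\widehat{\mathcal R}_\theta[f](\cos\beta)=\cos T(\beta,\vartheta).$$

**Lemma 4.1.** *The maps $B$ and $T$ are smooth. There is $\gamma>0$ such that, uniformly for $f\in\mathcal U$,*
$$\partial_\alpha B\asymp1,\qquad\frac{\sin B}{\sin\alpha}\asymp1,\qquad|\partial_\vartheta B|\le(1-\gamma)\,\partial_\alpha B .$$
*If $f$ has scale $\Lambda$, then $\nabla B$, $\nabla T$, $\sin B/\sin\alpha$ and $\sin T/\sin\beta$ are $O_\Lambda(1)$.*

*Proof.* By symmetry, we may assume $|\alpha|\le3\pi/4$. There $|M_f|$ stays away from $1$, and
$$M_f=\alpha^3q,\qquad q=\int_0^1r_f(y\alpha,\vartheta)\Bigl(\frac{\sin y\alpha}\alpha\Bigr)^2dy\asymp1 .$$
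The function $M_*^{1/3}$ is a diffeomorphism from $(-\pi,\pi)$ to $(-1,1)$. Denoting its inverse by $G$, we have $B=G(\alpha q^{1/3})$. Hence $B$ is smooth, $\sin B/\sin\alpha\asymp1$, and $\nabla B=O_\Lambda(1)$ at scale $\Lambda$. Differentiating $M_*(B)=M_f$ gives
$$\partial_\alpha B=\frac\pi2\,r_f\Bigl(\frac{\sin\alpha}{\sin B}\Bigr)^2 .$$
This shows $\partial_\alpha B\asymp1$, and the remaining $O_\Lambda$ bounds follow from the rules above.

Finally, let $h(y)$ be the integrand in the definition of $r_f$. Rotating the cap gives $\partial_\vartheta M_f=\sin^2\alpha\int_{-1}^1yh(y)\,dy$. Therefore
$$\frac{|\partial_\vartheta B|}{\partial_\alpha B}=\frac{|\int yh|}{\int h}\le1-\frac{\min f}{2\max f}.\qquad∎$$

### 4.2. Integrated widths

We write $\overline h(\beta,\vartheta)=\frac12\bigl(h(\beta,\vartheta)+h(\beta,\vartheta+\pi)\bigr)$. In the variable $t=\cos\beta$, the width function is $\mathcal W[f]=\overline{\cos T}$. It belongs to the space $\mathbb W$ of smooth functions $w$ on $\mathbb T^2$ that are even in $\beta$ and satisfy
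$$w(\beta+\pi,\vartheta)=-w(\beta,\vartheta),\qquad w(\beta,\vartheta+\pi)=w(\beta,\vartheta),\qquad w(0,\vartheta)=1 .$$
In other words, $w$ is odd in $t$, even in $\theta$, and has the boundary values of the unit disc. We give $\mathbb W$ the $C^\infty$ topology.

Let $\mathbb E$ be the space of smooth functions on $\mathbb T^2$ that are even in $\beta$ and $\pi$-periodic in each variable. They are determined by their values for $0<\beta\le\pi/2$. For $w\in\mathbb W$, define
$$\mathcal K_w(\beta,\vartheta)=\frac1{\sin^5\beta}\int_0^\beta\bigl(w(\beta',\vartheta)-\cos\beta'\bigr)\sin^2\beta'\,d\beta',\qquad\mathcal K[f]=\mathcal K_{\mathcal W[f]} .$$
The integral is odd in $\beta$, changes sign under $\beta\mapsto\beta+\pi$, and vanishes to fifth order at the multiples of $\pi$. Hence $\mathcal K_w\in\mathbb E$ and $\|\mathcal K_w\|_k\le C_k\|w\|_{k+5}$. The map $w\mapsto\mathcal K_w$ is continuous and injective. By Lemma 4.1,
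$$\|\mathcal K[f]\|_k\le C_k\Lambda^{k+4}\qquad\text{if $f$ has scale }\Lambda .\tag{4.4}$$
Up to normalization, $\mathcal K[f]$ records the widths of the zonoid regions [11] of $f$.

For $\psi\in C^\infty(\mathbb D)$ with $\int\psi=0$, we set
$$z_\psi=\frac{M_\psi(T)}{r_f(T)\sin T\,\sin^2\beta},\qquad p=\frac\pi4\,r_f(T)\,\frac{\sin T}{\sin\beta}.$$
Here $r_f(T)$ is short for $r_f(T(\beta,\vartheta),\vartheta)$, and similarly for other functions.

**Lemma 4.2.** *The map $\mathcal K$ is pointwise concave on $\mathcal I$. For $0<\beta\le\pi/2$, its derivative is*
$$D\mathcal K[f]\psi=\frac1{\sin^5\beta}\int_0^\beta\overline{z_\psi}\,\sin^4\beta'\,d\beta'=\frac\pi{2\sin^5\beta}\;\overline{\int_0^TM_\psi\sin\alpha\,d\alpha}.\tag{4.5}$$
*For $f,f'\in\mathcal U$, we have*
$$\|D\mathcal K[f]\psi\|_0\le C\|r_\psi\|_0,\qquad\|D\mathcal K[f]\psi-D\mathcal K[f']\psi\|_0\le C\|r_\psi\|_0\|r_{f-f'}\|_0 .\tag{4.6}$$
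*If $f,f+\psi\in\mathcal U$, then*
$$\bigl\|\mathcal K[f+\psi]-\mathcal K[f]-D\mathcal K[f]\psi+\overline{p\,z_\psi^2}\bigr\|_0\le C\|r_\psi\|_0^3 .\tag{4.7}$$

*Proof.* Since $M_\psi$ vanishes at $\alpha=0$ and $\alpha=\pi$, we have $|M_\psi|\le C\|r_\psi\|_0|\sin\alpha|^3$. Consider $f_\zeta=f+\zeta\psi$, and let a dot denote $\partial_\zeta$. From $M_{f_\zeta}(T)=M_*(\beta)$ we get
$$\dot T=-\frac{M_\psi(T)}{r_{f_\zeta}(T)\sin^2T},\qquad|\dot T|\le C\|r_\psi\|_0\sin T .$$
At $\zeta=0$, the derivative of $\cos T$ is thus $z_\psi\sin^2\beta$, which is the first formula in (4.5). The substitution $\alpha=T(\beta',\vartheta)$ gives the second. The bounds (4.6) follow from the second formula, using the estimate for $\dot T$ along the segment from $f$ to $f'$.

Differentiating the second formula yields
$$\partial_\zeta^2\,\mathcal K[f_\zeta]=-\frac\pi{2\sin^5\beta}\;\overline{Q(T)},\qquad Q=\frac{M_\psi^2}{r_{f_\zeta}\sin\alpha}.$$
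This is nonpositive, and it equals $-2\,\overline{pz_\psi^2}$ at $\zeta=0$. Since $\mathcal U$ is bounded in $C^1$,
$$|\partial_\alpha Q|\le C\|r_\psi\|_0^2\sin^4\alpha,\qquad|\dot Q|\le C\|r_\psi\|_0^3\sin^5\alpha .$$
With $\sin T\asymp\sin\beta$, we obtain $|\partial_\zeta^3\mathcal K[f_\zeta]|\le C\|r_\psi\|_0^3$. Taylor's formula gives (4.7). ∎

We call $\phi\in C^\infty(\mathbb D)$ a *spreading direction* at $f$ if $\int\phi=0$ and $\inf D\mathcal K[f]\phi>0$. By (4.6), this is an open condition on $f$. The polynomial $Z_{2,0}=2\|x\|^2-1$ is a spreading direction at every image. Indeed, $M_{Z_{2,0}}=\frac23\sin^3\alpha\cos\alpha$, so that
$$D\mathcal K[f]Z_{2,0}=\frac\pi{15}\;\overline{(\sin T/\sin\beta)^5}.\tag{4.8}$$

### 4.3. Corrugations

An implicit function argument does not give what we need. At the uniform density, for example, the derivative of $\mathcal W$ sees only the even part of a perturbation, and its range inherits the consistency conditions of that part. We use the quadratic term in (4.7) instead.

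A displacement of the quantiles that is odd in $\theta$ moves both ends of each interquantile interval equally. It therefore changes the widths only at second order. If it oscillates rapidly in $\beta$, it is almost consistent, whatever its amplitude. The next result makes this precise.

**Proposition 4.3.** *Let $f$ have scale $\Lambda$ and let $0<\delta\le1$. Let $b\in\mathbb E$ satisfy $b\ge\delta$ and $b=O_\Lambda(\delta)$. If $\Lambda$ is sufficiently large, there is a real polynomial $\psi\in\operatorname{span}\{Z_{n,m}:\Lambda\le n\le\Lambda^{1.2}\}$ with*
$$\|\psi\|_{C^k}\le C_k\Lambda^{3k+6}\sqrt\delta\qquad\forall k\ge0\tag{4.9}$$
*such that, provided $f+\psi\in\mathcal U$,*
$$\|\mathcal K[f+\psi]-\mathcal K[f]+b\|_0\le\Lambda^7\delta^{3/2}+\omega(\Lambda).\tag{4.10}$$

*Proof.* **Step 1: the displacement.** By Lemma 4.1, we have $\overline p\in\mathbb E$, $\overline p\asymp1$ and $\overline p=O_\Lambda(1)$. Put $\lambda=\lceil\Lambda^{1.1}\rceil$ and $a=(2b/\overline p)^{1/2}$, so that $a\in\mathbb E$ and $a=O_\Lambda(\sqrt\delta)$. Define
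$$z_1=a\,(\cos\vartheta\cos2\lambda\beta+\sin\vartheta\cos4\lambda\beta).$$
Then $\overline{z_1}=0$ and $\overline{pz_1^2}=\overline p\,z_1^2=b+y$, where
$$y=b\,\bigl[\cos^2\vartheta\cos4\lambda\beta+\sin^2\vartheta\cos8\lambda\beta+\sin2\vartheta\,(\cos2\lambda\beta+\cos6\lambda\beta)\bigr]\in\mathbb E .$$
To cancel $y$, we set
$$z_2=\sin\beta\,\partial_\beta y+5y\cos\beta,\qquad z=z_1+z_2 .$$
We have $\overline z=z_2$, $z_2\sin^4\beta=\partial_\beta(y\sin^5\beta)$ and $\|z_2\|_0\le C\lambda\delta$. Consequently,
$$\frac1{\sin^5\beta}\int_0^\beta\overline z\,\sin^4\beta'\,d\beta'-\overline{pz^2}=y-(b+y)+O(\lambda^2\delta^{3/2})=-b+O(\lambda^2\delta^{3/2}).\tag{4.11}$$

The function $z$ is even in $\beta$ and changes sign under the shift by $(\pi,\pi)$. It is a sum of terms $O_\Lambda(\lambda\sqrt\delta)\,e^{i\ell\beta}$ with $\ell\in\{\pm2\lambda,\pm4\lambda,\pm6\lambda,\pm8\lambda\}$.

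**Step 2: the corresponding projections.** Put
$$u=r_f\Bigl(\frac{\sin B}{\sin\alpha}\Bigr)^2z(B,\vartheta),\qquad M^\sharp=u\sin^3\alpha,\qquad r^\sharp=3u\cos\alpha+\sin\alpha\,\partial_\alpha u .$$
Then $\partial_\alpha M^\sharp=r^\sharp\sin^2\alpha$. Moreover, replacing $M_\psi$ by $M^\sharp$ in the definition of $z_\psi$ gives exactly $z$. The function $r^\sharp$ is admissible, and Lemma 4.1 shows that
$$r^\sharp=\sum_\ell h_\ell\,e^{i\ell B},\qquad h_\ell=O_\Lambda(\lambda^2\sqrt\delta).$$

**Step 3: approximate consistency.** Let $c_{n,m}$ be the coefficients (4.1) of $r^\sharp$, and let
$$\Gamma=\{(n,m):|m|\le n,\ \Lambda\le n\le\Lambda^{1.2}\}.$$
Each $c_{n,m}$ is a linear combination of sixteen integrals
$$\int_{\mathbb T^2}h_\ell\sin\alpha\;e^{i\Xi},\qquad\Xi=\ell B\pm(n+1)\alpha-m\vartheta .$$
Suppose that $(n,m)\notin\Gamma$, and put $\Omega=\lambda+n+|m|$. We claim that $\|\nabla\Xi\|\asymp\Omega$.

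By Lemma 4.1, the vector $\xi=\ell\nabla B$ satisfies $|\xi_1|\asymp\lambda$ and $|\xi_2|\le(1-\gamma)|\xi_1|$. The claim is thus clear if $\Omega/\lambda$ exceeds a suitable constant. Otherwise $\Omega\asymp\lambda$ and, since $\Lambda$ is large, $n\le\Lambda^{1.2}$. Hence $n<\Lambda$ or $|m|\ge n+1$. In the first case, $|\partial_\alpha\Xi|\asymp\lambda$. In the second,
$$|\partial_\alpha\Xi|+|\partial_\vartheta\Xi|\ge\bigl(|\xi_1|-n-1\bigr)+\bigl(|m|-|\xi_2|\bigr)\ge\gamma|\xi_1| .$$
This proves the claim.

Since $\nabla\Xi=O_\Lambda(\Omega)$, the vector field $X=\nabla\Xi/\|\nabla\Xi\|^2$ is $O_\Lambda(1/\Omega)$. We integrate by parts $N$ times, using $e^{i\Xi}=-iX\cdot\nabla e^{i\Xi}$. With $\Lambda\le\Omega^{10/11}$, this gives
$$|c_{n,m}|\le C_N\lambda^2\sqrt\delta\,(\Lambda/\Omega)^N\le C_N\sqrt\delta\;\Omega^{2-N/11}.$$
Therefore $\sum_{(n,m)\notin\Gamma}(n+1)|c_{n,m}|\le\sqrt\delta\,\omega(\Lambda)$.

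**Step 4: the polynomial.** Define
$$\psi=\sum_{(n,m)\in\Gamma,\ n-m\text{ even}}\tfrac{n+1}2\,c_{n,m}Z_{n,m}.$$
It is real because $r^\sharp$ is real. By (4.2) and Step 3, we have $\|r_\psi-r^\sharp\|_0\le\sqrt\delta\,\omega(\Lambda)$. In particular $\|r_\psi\|_0\le C\lambda^2\sqrt\delta$, and (4.3) implies (4.9).

Both $M_\psi$ and $M^\sharp$ vanish at $\alpha=0$ and $\alpha=\pi$. Thus $|M_\psi-M^\sharp|\le\omega(\Lambda)|\sin\alpha|^3$, and so $\|z_\psi-z\|_0\le\omega(\Lambda)$. Combining (4.5), (4.7) and (4.11), we bound the left-hand side of (4.10) by $C\lambda^6\delta^{3/2}+\omega(\Lambda)$. For large $\Lambda$, we have $C\lambda^6\le\Lambda^7$. ∎

### 4.4. Prescribing the widths

A corrugation can only lower $\mathcal K$, up to small errors. We therefore alternate it with a small step in a spreading direction.

**Theorem 4.4.** *Let $\phi$ be a spreading direction at $f_\circ\in\mathcal I$, let $n,k\ge1$ be integers, and let $\varepsilon>0$. For all $f_0\in\mathcal I$ and $w\in\mathbb W$ in suitable neighbourhoods of $f_\circ$ and $\mathcal W[f_\circ]$, there are $g\in\mathcal I$ and $\eta\in(0,\varepsilon)$ with*
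$$\mathcal W[g]=w,\qquad\|g-f_\circ\|_{C^k}<\varepsilon,\qquad g-f_0-\eta\phi\perp\Pi_n .$$
*In particular, $\mathcal W\colon\mathcal I\to\mathbb W$ is an open map.*

*Proof.* The topologies are metrizable. It therefore suffices to treat all but finitely many terms of an arbitrary sequence of pairs $(f_0,w)$ converging to $(f_\circ,\mathcal W[f_\circ])$. Such a sequence is bounded in every $C^l$ norm, and the constants below may depend on these bounds. We take for $\mathcal U$ a small $C^1$ ball around $f_\circ$ in $\mathcal I$. After rescaling $\phi$, we may assume by (4.6) that $D\mathcal K[f]\phi\ge2$ for all $f\in\mathcal U$.

*Smoothing.* Let $J_\Lambda$ be the Fourier multiplier $\chi(\cdot/\Lambda)$ on $\mathbb T^2$, where $\chi\in C_c^\infty(\mathbb R^2)$ is radial and equals one near the origin. It preserves $\mathbb E$ and satisfies
$$J_\Lambda h=O_\Lambda(\|h\|_0),\qquad\|h-J_\Lambda h\|_0\le C_l\Lambda^{-l}\|h\|_l .$$
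Consider any image of the form
$$f=f_0+\eta\phi+P\in\mathcal U,\qquad0\le\eta\le1,\quad\|P\|_{C^1}\le1,\quad\deg P\le\Lambda^{0.9},\tag{4.12}$$
where $P$ is a polynomial. By (4.2), $r_P$ is a trigonometric polynomial of degree at most $\Lambda^{0.9}$ in each variable. Bernstein's inequality shows that $f$ has scale $\Lambda^{0.9}$, and hence also scale $\Lambda$. By (4.4), the function $e=\mathcal K[f]-\mathcal K_w$ satisfies $\|e\|_l\le C_l\Lambda^{0.9(l+4)}$ for all $l$. Thus
$$\|e-J_\Lambda e\|_0\le\omega_0(\Lambda)\tag{4.13}$$
with one rapidly decreasing positive function $\omega_0$, which we now fix.

*Iteration.* Let $L=\max\{48,6k+14\}$ and $\Lambda_{j+1}=\Lambda_j^{4/3}$, where $\Lambda_0>n$ is large. We construct polynomials $\psi_j$ and images
$$f_j=f_0+\sum_{i<j}(\delta_i\phi+\psi_i),\qquad\delta_j:=\|\mathcal K[f_j]-\mathcal K_w\|_0+\omega_0(\Lambda_j),$$
such that
$$\delta_j\le\Lambda_j^{-L}.\tag{4.14}$$
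Each $\psi_j$ will be given by Proposition 4.3 with parameters $\Lambda_j$ and $\delta_j$. Once a large $\Lambda_0$ is fixed, (4.14) holds for $j=0$ if $(f_0,w)$ is close enough to its limit.

Suppose that the construction has reached $f_j$. By (4.9) and (4.14),
$$\sum_{i\le j}\delta_i\|\phi\|_{C^k}+\sum_{i<j}\|\psi_i\|_{C^k}\le C\sum_i\Lambda_i^{-1}.\tag{4.15}$$
This is as small as we wish if $\Lambda_0$ is large. Also, $\deg\psi_i\le\Lambda_{j-1}^{1.2}=\Lambda_j^{0.9}$ for $i<j$. Hence $f_j\in\mathcal U$, and $\tilde f_j=f_j+\delta_j\phi$ is of the form (4.12) with $\Lambda=\Lambda_j$.

Put $e_j=\mathcal K[\tilde f_j]-\mathcal K_w$ and $b_j=J_{\Lambda_j}e_j$. Since $2\le D\mathcal K[f]\phi\le C$ on $\mathcal U$,
$$\delta_j+\omega_0(\Lambda_j)\le e_j\le C\delta_j .$$
With (4.13), we get $b_j\ge\delta_j$ and $b_j=O_{\Lambda_j}(\delta_j)$. The constants here do not depend on $j$ or $\Lambda_0$. Proposition 4.3, applied to $\tilde f_j$ and $b_j$, provides $\psi_j$. As in (4.15), $f_{j+1}=\tilde f_j+\psi_j$ lies in $\mathcal U$. Now (4.10) and (4.13) yield
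$$\delta_{j+1}\le\Lambda_j^7\delta_j^{3/2}+\omega(\Lambda_j).\tag{4.16}$$
Since $L\ge48$, the first term is at most $\Lambda_j^{-1}\Lambda_{j+1}^{-L}$. So (4.14) holds for $j+1$, provided $\Lambda_0$ was chosen large enough.

*Convergence.* If $\delta_j=O(\Lambda_j^{-L'})$ for some $L'\ge48$, then (4.16) gives $\delta_j=O(\Lambda_j^{-L'-3/4})$. Hence $\delta_j=O(\Lambda_j^{-N})$ for every $N$. By (4.9), the sequence $f_j$ converges in $C^\infty(\mathbb D)$. By (4.15), its limit $g$ lies in $\mathcal U$, and we can ensure that $\|g-f_\circ\|_{C^k}$ and $\eta=\sum_j\delta_j>0$ are as small as required.

By (4.6), we have $\mathcal K[g]=\mathcal K_w$, that is, $\mathcal W[g]=w$. Every $\psi_j$ is orthogonal to $\Pi_n$ because $\Lambda_0>n$. Finally, openness follows by taking $f_0=f_\circ$ and $\phi=Z_{2,0}$. ∎

## 5. Limits of Separability in aNR-CDT Space

The aNR-CDT divides the widths by the standard deviations, so we must also control the covariance. We call an image *flexible* if it has a spreading direction orthogonal to $\Pi_2$, and we denote the set of flexible images by $\mathcal F$.

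**Lemma 5.1.** *If $f,f^+\in\mathcal I$ satisfy $f^+-f\perp\Pi_2$ and $\mathcal K[f^+]>\mathcal K[f]$ on $\mathbb T^2$, then $f\in\mathcal F$. The set $\mathcal F$ is open and dense in $\mathcal I$.*

*Proof.* Concavity gives $D\mathcal K[f](f^+-f)\ge\mathcal K[f^+]-\mathcal K[f]$, which proves the first claim. Openness follows from (4.6).

For density, fix $f^+\in\mathcal I$ and $k\ge1$. Apply Proposition 4.3 to $f^+$ with the constant function $b=\delta=\Lambda^{-6k-16}$. As $\Lambda\to\infty$, we have $\|\psi\|_{C^k}\to0$, and the right-hand side of (4.10) is $o(\delta)$. For large $\Lambda$, the first claim therefore applies to $f=f^++\psi$. ∎

**Twins.** We can now show that the rigidity in Proposition 3.2 is exceptional among images.

**Theorem 5.2.** *Let $f$ belong to the open dense set $\mathcal F\subset\mathcal I$. Every neighbourhood of $f$ contains a continuum of pairwise affinely inequivalent twins of $f$. They have the same mean, covariance and width function as $f$.*

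*Proof.* Let $\phi\perp\Pi_2$ be a spreading direction at $f$. Choose a nonzero radial polynomial $\psi_*\in\operatorname{span}\{Z_{4,0},Z_{6,0}\}$ with $\psi_*\perp\phi$. For small $\tau>0$, apply Theorem 4.4 with
$$f_\circ=f,\qquad f_0=f+\tau\psi_*,\qquad w=\mathcal W[f],\qquad n=6 .$$
We obtain images $g_\tau$ near $f$ with $\mathcal W[g_\tau]=\mathcal W[f]$ and $g_\tau-f\perp\Pi_2$. Hence $\mathcal S[g_\tau]=\mathcal S[f]$. Moreover,
$$\int g_\tau\psi_*=\int f\psi_*+\tau\int\psi_*^2 .$$
An affine map taking one image to another preserves $\mathbb D$. It is therefore orthogonal and preserves the integral against $\psi_*$. Thus $f$ and the $g_\tau$ are pairwise inequivalent. ∎

For twins $f$ and $g$, the classes $\mathbb F_\kappa(f)$ and $\mathbb F_\kappa(g)$ are disjoint but have the same image in aNR-CDT space, for every $\kappa$. No classifier based on these features can tell $f_A$ from $g_A$, even if it may apply further affine maps to its input. Dilates of images are $W_2$-dense in $\mathcal P_2^*$, so the templates that have twins are $W_2$-dense as well.

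**Constant width.** Next we ask for which templates the aNR-CDT is exactly affine invariant. By Proposition 3.2, a mirror symmetric template with this property is elliptical. Without symmetry, there are other examples.

**Theorem 5.3.** *Every neighbourhood in $\mathcal I$ of the uniform density $f_\circ=1/\pi$ contains a non-elliptical image $g\in\mathcal F$ whose covariance is a multiple of the identity and which satisfies*
$$\mathcal W[g](t,\theta)=\mathcal W[f_\circ](t,\theta)=t\qquad\forall t,\theta .$$
*In particular, $\mathcal N_{\rm a}$ is constant on the entire affine class of $g$.*

*Proof.* Apply Theorem 4.4 with $\phi=Z_{2,0}$, $w=\mathcal W[f_\circ]$, $n=3$ and $f_0=f_\circ+\tau\operatorname{Re}Z_{3,3}$, where $\varepsilon$ and $\tau>0$ are small. Then $f^+=f_\circ+\eta Z_{2,0}$ is a radial image with $g-f^+\perp\Pi_2$. So $g$ is centred, and its covariance is a multiple of the identity. Since $\int g\operatorname{Re}Z_{3,3}\ne0$, it is not radial, and hence not elliptical.

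By (4.8), we have $\mathcal K[f^+]>\mathcal K[f_\circ]=\mathcal K[g]$. Thus $g\in\mathcal F$ by Lemma 5.1. Finally, $\mathcal S_\vartheta[g]$ is independent of $\vartheta$. ∎

Near this example, Proposition 3.1 has a converse.

**Theorem 5.4.** *Let $H_1,\dots,H_J\colon\mathbb D\to\mathbb R^N$ be smooth on $\mathbb D$ and harmonic in its interior. There is an affine isometric embedding $\iota\colon\mathbb R^N\to L^2_\rho$ such that, for every sufficiently small $\varepsilon>0$, there are $g_1,\dots,g_J\in\mathcal I$ with*
$$\mathcal N_{\rm a}[(g_j)_A]=\iota\bigl(\varepsilon H_j(z_A)\bigr)\qquad\forall A\in\mathrm{GL}(2),\ j=1,\dots,J .$$

*Proof.* Let $g$ be as in Theorem 5.3, and let $\sigma$ be the common standard deviation of its projections. Choose odd polynomials $e_1,\dots,e_N$ that vanish at $\pm1$ and are orthonormal in $L^2_\rho$. Define
$$\iota(x)(t)=\frac t\sigma+\sum_lx_le_l(t),\qquad w_j(t,\theta)=\sigma\,\iota\bigl(\varepsilon H_j(e^{2i\vartheta})\bigr)(t).$$
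Then $w_j\in\mathbb W$, and $w_j\to\mathcal W[g]$ as $\varepsilon\to0$. Apply Theorem 4.4 with $f_\circ=f_0=g$, $n=2$ and a spreading direction orthogonal to $\Pi_2$. This gives images $g_j$ with $\mathcal W[g_j]=w_j$ and the same covariance as $g$. Hence $\mathcal S_\vartheta[g_j]=\iota(\varepsilon H_j(e^{2i\vartheta}))$, and Proposition 3.1 yields the assertion. ∎

**Example 5.5.** Fix $\kappa_0>1$ and put $s_0=(\kappa_0-1)/(\kappa_0+1)$. In $\mathbb C\times\mathbb R$, take $H_1(z)=(z,\operatorname{Re}z^2)$ and $H_2\equiv(0,s_0^2)$. The full affine classes of the resulting images $g_1,g_2$ have positive distance in aNR-CDT space, because $H_1$ omits the point $H_2$ on $\mathbb D$. Nevertheless, $\mathbb F_\kappa(g_1)$ and $\mathbb F_\kappa(g_2)$ are linearly separable there if and only if $\kappa<\kappa_0$. For $\kappa<\kappa_0$, the last coordinate separates them. For $\kappa\ge\kappa_0$, separation fails because $H_2$ is the midpoint of $H_1(s_0)$ and $H_1(-s_0)$.

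**The best constant.** Finally, twins show that Corollary 3.4 is optimal even for smooth, inequivalent templates and nonlinear classifiers.

**Theorem 5.6.** *For every $c>\frac{3\pi}{4\sqrt2}$, there are $\kappa>1$ and affinely inequivalent templates $\mu_0,\nu_0$, each a linear transform of an image, such that*
$$\log\kappa<\kappa-1<c\,\|\mathcal N_{\rm a}[\mu_0]-\mathcal N_{\rm a}[\nu_0]\|_\rho$$
*and $\mathbb F_\kappa(\mu_0)$ and $\mathbb F_\kappa(\nu_0)$ intersect in aNR-CDT space.*

*Proof.* As $\kappa\to1$, we have $\Phi(\kappa^2)\sim2c_*(\kappa-1)$. Since $2c_*c>1$, we can choose $\kappa>1$ with $c\,\Phi(\kappa^2)>\kappa-1$. Let $D$ be diagonal with $\kappa(D)=\kappa$. By Theorem 3.3, there is $\nu\in\mathcal P_2^*$ with
$$c\,\|\mathcal N_{\rm a}[\nu_D]-\mathcal N_{\rm a}[\nu_{D^{-1}}]\|_\rho>\kappa-1 .$$
By $W_2$-continuity, dilation invariance and Lemma 5.1, we may replace $\nu$ by some $f\in\mathcal F$.

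Let $g$ be a twin of $f$ from Theorem 5.2, and put $\mu_0=f_D$ and $\nu_0=g_{D^{-1}}$. The required inequality holds because $\mathcal N_{\rm a}[\nu_0]=\mathcal N_{\rm a}[f_{D^{-1}}]$. Moreover, $f\in\mathbb F_\kappa(\mu_0)$ and $g\in\mathbb F_\kappa(\nu_0)$ have the same feature. ∎

## 6. Conclusion

We have found the exact affine distortion of the aNR-CDT and the best constant in its separation guarantee. We have also shown that the assumption of distinct features cannot be weakened to affine inequivalence. This fails on an open dense set of smooth positive densities on the disc, even when the features of all affine images are available.

Three questions remain open. First, our construction is local: it produces twins close to the template and does not tell how far apart twins can be. Second, it does not control the mNR-CDT, and we do not know whether generic images have twins that share this feature too. Third, the constant in Corollary 3.4 is shown to be optimal in the limit $\kappa\to1$. The exact separation threshold at a fixed condition number is not determined here.
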